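# A Tight Bound on the Complexity of Heuristic Estimates Obtained by Relaxing and Factoring the Sliding-Tile Puzzle

Claude

*Autonomous unpublished manuscript*

## Abstract

A heuristic computed by searching a relaxed model cannot reduce the number of nodes that $A^\star$ surely expands. Hansson, Mayer and Valtorta proved this for hierarchies of relaxed models, and left open what happens when a model may also be factored into subproblems.

We determine the worst case for their running example, the sliding-tile puzzle. Let $N=(n^2)!/2$ be the number of solvable states on the $n\times n$ board. We construct a solvable instance on which every admissible, forward, black-box search of a hierarchy of relaxations and factorings performs $N^{1-o(1)}$ expansions. Breadth-first search needs at most $N$. A factor may forget tile coordinates and identify tiles, and operator costs may be divided among factors in any nonnegative way. The bound holds even if the X-Y heuristic and all pattern databases on at most 99% of the tiles are free. It does not extend to every instance: on a second instance, factoring reduces $N^{1-o(1)}$ expansions to polynomially many, given favorable tie-breaking.

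## 1 Introduction

We study how far the result of Hansson, Mayer and Valtorta [8] extends to heuristics computed by searching factors of relaxed problems. We first compare the earlier results with ours informally.

Let $P'$ be a relaxation of $P$, let $P''$ be a relaxation of $P'$, and let $P^\infty$ be the uninformative model. Write $A^\star(P\leftarrow P'\leftarrow P'')$ for a search of $P$ whose heuristic is computed by a search of $P'$, guided in turn by $P''$. Write $A\preceq B$ when $B$ largely dominates $A$: every node surely (possibly) expanded by $B$ is surely (possibly) expanded by $A$. Valtorta's theorem [18] gives

$$A^\star(P\leftarrow P'\leftarrow P^\infty)\preceq A^\star(P\leftarrow P^\infty),\tag{1}$$

and the theorem of [8] gives

$$A^\star(P\leftarrow P'\leftarrow P'')\preceq A^\star(P\leftarrow P'').\tag{2}$$

Neither applies once $P'$ is split into factors that are searched separately, as in the ABSOLVER system [14]. The authors of [8] illustrate this gap with the X-Y heuristic for the Eight Puzzle, and ask when such heuristics are cost effective.

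Our main result (Theorem 1) is that the $n\times n$ puzzle has a solvable instance $I_n$ such that, for every hierarchy $\mathcal H$ of relaxations and factorings of the kind defined in Section 2,

$$\text{cost of forward search of }\mathcal H\text{ on }I_n\ \ge\ N^{1-o(1)},\qquad N=(n^2)!/2.\tag{3}$$

Thus the conclusion of (1) survives factoring on $I_n$, up to a factor $N^{o(1)}$. However deep the hierarchy is, and even if it is designed for this instance, it does about as much work as blind search. The exponent 1 is best possible.

Section 2 defines the hierarchies and algorithms. Section 3 explains why the obvious parity construction stops at $\sqrt N$. Section 4 proves (3) and shows that it cannot hold instance by instance. Section 5 relates the results to earlier work and states their limits.

## 2 Background

### 2.1 The Sliding-Tile Puzzle

A *state* is any arrangement of $n^2-1$ tiles and a blank on the cells $(x,y)$, $1\le x,y\le n$, with $(1,1)$ at the southwest corner. An *operator* moves a specified tile from a specified cell to a specified adjacent cell, which must be blank. The goal $G$ has the blank at $(1,n)$. The optimal solution length of a state $s$ is $h^*(s)$.

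The Manhattan Distance $MD(s)$ is the sum of the grid distances of the tiles from their goal cells. A move is *wasteful* if it increases $MD$. A solution with $W$ wasteful moves has length $MD(s)+2W$. With a monotone heuristic $h$ and initial state $I$, $A^\star$ *surely expands* the states with $g(s)+h(s)<h^*(I)$, where $g(s)$ is the distance from $I$.

We use three known facts.

* **(F1)** On a square board of side at least 3, two arrangements with the blank on the same cell are connected if and only if they differ by an even permutation [11].
* **(F2)** Inside a square of side $\delta\ge4$ containing the blank, any 3-cycle of tiles can be performed in $O(\delta)$ moves, with no other net effect. Bring the three tiles and the blank into a $3\times3$ corner as in [15], apply (F1) there, and reverse the preparatory moves. Any even permutation therefore takes $O(\delta^3)$ moves.
* **(F3)** Every permutation of an $m\times m$ grid is a product of at most $3m$ matchings, that is, sets of disjoint transpositions of adjacent cells [1].

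### 2.2 Relaxed Models and Factors

A *view* $\varphi$ partitions the tiles into classes. For each class it retains the $x$ coordinate, the $y$ coordinate, both, or neither. The value $\varphi(s)$ lists the multiset of retained coordinates of each class, together with an arbitrary function of the blank's cell. We may assume that the tiles retaining neither coordinate form one class.

> A *model* $Q$ is a finite directed graph with nonnegative arc costs, equipped with a view $\varphi_Q$ and a nonnegative cost function $c_Q$ on operators. Whenever operator $o$ takes $s$ to $s'$, $Q$ has an arc from $\varphi_Q(s)$ to $\varphi_Q(s')$ of cost at most $c_Q(o)$.

A model may have any further nodes and arcs, such as those created by deleting constraints. We write $d_Q$ for distance in $Q$. The base problem $P$ is the model with the identity view, unit costs, and nothing added.

> A *factoring* of $Q$ is a list of models $Q_1,\dots,Q_k$, with maps $\psi_i$ from the nodes of $Q$ to those of $Q_i$, such that $\psi_i\circ\varphi_Q=\varphi_{Q_i}$, $\sum_i c_{Q_i}\le c_Q$, and every arc $(a,a')$ of $Q$ satisfies
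> $$\sum_i d_{Q_i}(\psi_i a,\psi_i a')\le \operatorname{cost}(a,a').\tag{4}$$

Condition (4) makes the sum of the factors' goal distances a monotone heuristic for $Q$. A relaxation is a factoring with $k=1$. Manhattan Distance has one factor per tile, X-Y has one per axis, and additive pattern databases [6, 19] have one per group of tiles.

A *hierarchy* is a finite set of models containing $P$, with any collection of factorings among them. A model may have many factorings, so an algorithm may choose a different one at each state.

### 2.3 Search in a Hierarchy

Fix $\varepsilon>0$. A model is *partial* if its view retains both coordinates for at most $(1-\varepsilon)n^2$ tiles. The factors of Manhattan Distance and of X-Y are partial for large $n$.

A *forward algorithm* is given the node sets, the maps, the initial and goal states, and the complete graph of every partial model. It learns the arcs of the other models only by *expanding* nodes. An expansion returns the outgoing arcs of one node of its choice. All other computation is free.

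As in Dechter and Pearl [3], correctness may rest only on the inequalities that justify the heuristics. The algorithm is *admissible* if it returns the optimal solution cost in $P$ with probability at least $2/3$, and still does so when arcs are added to non-partial models in any way that preserves (4).

The recursive $A^\star$ procedure of [8], extended with factoring, is such an algorithm under any tie-breaking rule, with or without caching. So is $A^\star$ with complete pattern databases, where a table for a non-partial model costs one expansion per node.

## 3 A Motivating Example

This section is informal. Divide the board into two rooms, joined by a corridor that an economical solution traverses once. Transpose two tiles in each room. The instance remains solvable, but neither room can be finished separately, so extra moves are needed. A factor that confuses two tiles in each room has no evident way to notice this.

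A factor that keeps one whole room does notice it, and the smaller room has at most about $\sqrt N$ arrangements. More rooms do not help. Whenever a set of rooms has odd total parity, so does its complement, and one of the two covers at most half the board.

We therefore use parity indirectly. Place $K$ rooms in a row, and join each to its neighbors and to a common hub by two-way corridors. The parity of a room restricts how the blank can pair its entrances with its exits. We choose the parities so that no single walk can serve all the corridors, although changing the parities of *any two* rooms makes such a walk possible. To see the difficulty, a factor must then examine all but one of the rooms.

We must also make these rooms expensive to examine. For this we show that nearly all their tiles can be scrambled and restored at no extra cost.

## 4 The Limitations of Factoring

**Theorem 1.** *For all sufficiently large $n$ there is a solvable state $I_n$ such that, for every hierarchy, every admissible forward algorithm started at $I_n$ performs an expected number of expansions that is at least*
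$$N^{\,1-O(\log\log n/\log n)}.$$
*The implied constant is independent of the hierarchy and the algorithm.*

Throughout, $n$ is large and
$$K=\lceil\log_2 n\rceil,\qquad \ell=\lfloor n/K^2\rfloor,\qquad b=\lfloor n/K^5\rfloor,\qquad m=\lfloor n/K^{11}\rfloor .$$

### 4.1 Scrambling without Waste

**Lemma 1.** *Consider a rectangle of cells, called a ring, with both sides between $n/(2K)$ and $n$ and with the blank at its southwest corner. There are three closed walks of the blank in the ring (the plain tours) and a set of tiles (the payload) with the following properties.*

*(a) When the plain tours are performed in order, every tile follows a shortest grid path.*

*(b) Before and after each tour, the payload fills a rectangle of $m\times m$ blocks whose sides lie within $O(b)$ of the sides of the ring. Each plain tour translates the payload rigidly.*

*(c) Let $\Gamma$ be the group of permutations of the payload cells that preserve every block. For each plain tour and each even $\rho\in\Gamma$, there is a closed walk in the ring, of the same length, whose effect is that of $\rho$ followed by the plain tour. It moves each payload tile $O(m)$ times.*

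*Proof.* Give the ring coordinates $[1,A]\times[1,H]$.

*Laps.* Mark four zones: the $b\times b$ squares in the southwest, southeast and northeast corners, and the large northwest zone $[1,A-2b]\times[2b+1,H]$.

For $1\le j\le b$, a *lap of type $j$* takes the blank east along row $j$, north along column $A+1-j$, and west along row $H+1-j$ into the northwest zone. It crosses that zone by west and south steps, and leaves southward along column $j$. In the southwest zone it continues south to the row of the next lap.

A tour is a sequence of laps of types $1,2,\dots,b,1,2,\dots$, except that its last lap has type 1 and ends at $(1,1)$. The straight segments between zones are called *tracks*. Each has at least $b$ cells.

*Chains.* Let $Z=[b+1,A-2b-1]\times[2b+2,H-b]$, and put $e_1=(1,0)$, $e_2=(0,1)$. Let $c_1,\dots,c_k$ be the cells of $Z$ on a diagonal $x-y=\delta$, listed from the southwest. Its *chain* consists of these cells and the cells $u_i=c_i+e_2$ and $l_i=c_i+e_1$ for $i<k$.

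A lap can reach $c_k$, and can get from $c_1$ to its exit column, by west and south steps outside $Z$. In between, an *upper* lap goes from each $c_{i+1}$ to $c_i$ through $u_i$, and a *lower* lap goes through $l_i$. Away from the ends of the chain, an upper lap followed by a lower lap moves tiles by
$$F:\quad c_i\mapsto u_i,\qquad u_i\mapsto l_{i+1},\qquad l_i\mapsto c_{i+1}.$$
Hence $F^3$ is translation by $(2,2)$. The same is true if the lower lap comes first.

A *round* chooses a residue modulo 3 and performs six alternating laps on each chain whose $\delta$ has that residue. These chains are disjoint. A round has at most $5n$ laps, and it translates by $(2,2)$ every tile of $Z$ that is not within a constant distance of the boundary of $Z$.

*Exchanges.* In a round that starts with upper laps, alter the first two laps of a chain at one index $i$, away from its ends: the first passes through $l_i$ and the second through $u_i$. The length is unchanged. The effect $F$ becomes $\tau F\tau=F\,(F^{-1}\tau F)\,\tau$, where $\tau=(u_i\ l_i)$ and $F^{-1}\tau F=(c_i\ u_{i-1})$.

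Writing $c=c_i$, the altered round therefore acts as
$$(c\ \ c-e_1)(c+e_1\ \ c+e_2)$$
followed by the unaltered round. A round that starts with lower laps gives instead
$$(c\ \ c-e_2)(c+e_1\ \ c+e_2).$$

Use coordinates that move with the translation. The two alterations, made in consecutive rounds, yield a 3-cycle on $\{c,c-e_1,c-e_2\}$. They can be made simultaneously at any set of cells $c$ in one coset of $3\mathbb Z^2$, since the supports are disjoint. A *step* consists of 18 rounds, two for each coset. One step can perform any collection of disjoint 3-cycles of this form.

Three-cycles whose supports form a connected hypergraph generate the alternating group on the union of the supports. In a square window, our 3-cycles thus generate all even permutations that fix its southwest corner. It follows that $O(1)$ steps can perform any collection of double transpositions that have bounded diameter and are a sufficiently large constant distance apart.

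*Routing.* Let $\rho\in\Gamma$ be even. Apply (F3) in all blocks at once, and split each matching by the direction of its dominoes and the parity of their position in that direction. This writes $\rho$ as a product of at most $12m$ matchings, each contained in one of four fixed families of disjoint dominoes of the payload rectangle.

Choose a spare domino just outside the payload, and add it to every matching of odd size. Since $\rho$ is even, the spare is used an even number of times, and the product is still $\rho$.

On one family together with the spare, form a connected graph of bounded degree by joining nearby dominoes. Every set of vertices of even size is the set of odd-degree vertices of some set of edges: pair up the vertices and add connecting paths modulo 2. Each matching is therefore a product of commuting double transpositions, one for each chosen edge. These split into $O(1)$ well-separated collections. Thus $\rho$ takes $O(m)$ steps.

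*Conclusion.* Give each tour a fixed number $O(m)$ of steps, sufficient for every $\rho$. The plain tours are those without alterations. The three tours have $R=O(m)=o(b)$ rounds in all. We can therefore choose the payload as in (b) so that it stays at distance at least $b$ from the boundary of $Z$. A payload tile moves at most six times per round. This proves (b) and (c).

Each track is traversed at most $5nR/b+6<b$ times, and each traversal advances its tiles by one cell. So no tile visits two zones. In any one zone and its adjoining tracks, the blank moves in only two perpendicular directions. Hence no tile ever moves in two opposite directions, which proves (a). $\Box$

### 4.2 The Instance

We first record how parity restricts the blank. Let $V$ be a set of cells with $d$ *entrances* and $d$ *exits*, both indexed by $e=1,\dots,d$. At entrance $e$, the blank arrives on a specified cell $p_e$ and a specified tile $t_e^-$ leaves $V$. At exit $e$, the blank departs from a specified cell $q_e$ and a specified tile $t_e^+$ arrives. These $2d$ tiles are distinct.

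A *run* consists of $d$ visits of the blank to $V$ that use each entrance and each exit once. Its *pairing* is the permutation $\sigma$ for which entrance $e$ is followed by exit $\sigma(e)$. If the blank starts or ends in $V$, we count that as an entrance or exit, with a dummy tile.

**Lemma 2.** *Two runs with the same initial contents and with pairings $\sigma,\sigma'$ leave arrangements of $V$ that differ by a permutation of sign $\operatorname{sgn}\sigma\operatorname{sgn}\sigma'$.*

*Proof.* During the visit that begins at entrance $e$, give the name $t_e^-$ to the blank, and afterwards to the tile $t^+_{\sigma(e)}$ that replaces it. The arrangement of names then changes only by moves inside $V$, each a transposition.

By the checkerboard coloring, the number of these moves has the parity of the sum of all coordinates of all $p_e$ and $q_e$. This does not depend on $\sigma$, so the two final arrangements of names differ by an even permutation. Restoring the true names contributes $\operatorname{sgn}\sigma\operatorname{sgn}\sigma'$. $\Box$

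*Layout.* Put $w=\lfloor n/K\rfloor$. For $v=1,\dots,K$, ring $v$ is
$$[(v-1)w+4\ell+1,\ vw]\times[4\ell+1,\ n].$$
Box $v$ is the $4\times4$ square immediately below its four westernmost columns. Box 0, the *hub*, is $[1,2K+2]^2$.

A *lane* is a directed path of cells from a boundary cell of one box (an exit port) to a boundary cell of another (an entry port). A *link* is a pair of lanes joining two boxes in opposite directions. There are $2K-1$ links.

* For $1\le v<K$, boxes $v$ and $v+1$ are linked along their two middle rows.
* Each box $v\ge1$ is linked to the hub from the two middle cells of its south side. Counting from the west, the $j$th of these $2K$ lanes descends to row $2K+2-j$ and then runs west to the hub.

All lanes are disjoint. Box 1 has one further entrance and exit, on the two middle cells of its west side. The blank starts on the first. From the second, a path called the *tail* runs west to column 1 and north to $(1,n)$. We treat this entrance and exit as one more link at box 1. The entrances and exits of every box are indexed by its links.

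*The state $I=I_n$.* The tiles are placed as follows.

1. Each cell of a lane or of the tail, other than the first, holds the tile whose goal is the preceding cell. One traversal by the blank sends these tiles to their goals.
2. In each ring, the southwest corner holds its goal tile. The other tiles are placed so that the three plain tours take them to their goals.
3. In each box, the cells other than entry ports hold the tiles whose goals are the cells other than exit ports.
4. Every remaining tile is on its goal cell.

The order in item 3 is still free. By Lemma 2, after transposing two tiles if necessary, every box has the following property.

> **(E)** A run leaves the box in an even permutation of its goal arrangement if and only if its pairing has an even number of cycles.

Fixed points count as cycles. By item 1 and Lemma 1(a),
$$\text{total length of all lanes, the tail and all tours}\ \le\ MD(I).\tag{5}$$

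*Schedules.* For $1\le i<j\le K$, the *$(i,j)$-schedule* takes the blank east from box 1 to box $K$, back west to box 1, and out along the tail. It makes two detours on the way back.

* From box $j$ it descends to the hub, goes up to and back from each box $v\ge1$ with $v\ne i,j$, and returns to box $j$.
* From box $i$ it descends to the hub and returns at once.

Every lane is used once. The pairing has one cycle at boxes $i$ and $j$. It has two cycles at the hub, where the link to box $i$ is fixed. It has two cycles at every other box, where the link to the hub is fixed.

Within a box, the blank travels between ports through the interior, so it does not disturb other ports. To perform a tour, it walks to the corner of the ring and afterwards retraces its steps, which has no net effect on the box.

On its first visit to box $v\ge1$, it performs the first tour of ring $v$. On its last visit to a box $v$, it does the following.

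1. If $v\in\{i,j\}$, it performs a *transfer*: it transposes two tiles of the box and also two fixed tiles of the southwest payload block. By (F2) this takes $O(b)$ moves.
2. If $v\ge1$, it performs the second and third tours of ring $v$.
3. It arranges the box so that its departure leaves the box solved.

Step 3 is possible by (E) and (F1), because the transfer corrects the parity at boxes $i$ and $j$. Apart from lanes, tail and tours, the schedule makes $O(b+K^3)=O(b)$ moves, all within distance $O(b)$ of a box.

With plain tours, the schedule reaches $G$ except for one transposition in ring $i$ and one in ring $j$. By (F1), $I$ is solvable.

### 4.3 Every Solution Is Wasteful

**Lemma 3.** $h^*(I)\ge MD(I)+2\ell/3$.

*Proof.* Suppose that a solution has $W<\ell/3$ wasteful moves.

The gap between two consecutive rings contains $\ell$ vertical grid lines at distance more than $\ell$ from every ring and box. The gap above the hub contains $\ell$ such horizontal lines. Here a grid line runs between two adjacent columns or rows.

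A tile whose initial and goal cells lie in one ring or box crosses none of these lines, since each move away from that rectangle is wasteful. Every other tile starts within distance 1 of its goal. If such a tile makes $r\ge1$ wasteful moves, it makes at most $2r+1\le3r$ moves. Together, the tiles of this second kind that waste a move make fewer than $\ell$ moves.

In each gap we can therefore choose a line that is crossed only by lane tiles making their single required move. The chosen lines divide the board into rectangles $V_0,\dots,V_K$. Here $V_0$ is everything below the horizontal line, and $V_v$ contains ring $v$ and box $v$. The blank passes between these rectangles exactly once along each lane and in no other way. So the solution induces a run in each $V_v$, with some pairing $\sigma_v$.

Fix $v$, and choose $i,j\ne v$. The $(i,j)$-schedule with plain tours induces a run in $V_v$ with the same entrances and exits, and also leaves $V_v$ solved. Its pairing has two cycles. By Lemma 2, $\sigma_v$ has an even number of cycles, and hence at least two.

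There are $4K-1$ entrances in all: one for each lane and one for the start. Together the $\sigma_v$ form a permutation $\sigma$ of the entrances with at least $2(K+1)$ cycles. It is therefore a product of at most
$$(4K-1)-2(K+1)=2K-3$$
transpositions.

Let $\iota$ exchange the two lanes of each link and fix the start. It is a product of $2K-1$ transpositions. The permutation $\iota\sigma$ sends each entrance to the next one used by the blank, and sends the last to the start. It is thus a single cycle of length $4K-1$, which requires $4K-2$ transpositions. But we have written it with at most $4K-4$. $\Box$

### 4.4 What a Factor Can See

All schedules begin in the same way, up to the return from the first tour of ring $K$. In this prefix, replace each first tour by its variant for an independent, uniformly random even element of that ring's group $\Gamma$. Let $s$ be the random state reached. Let $L$ be the length of the prefix, which is not random.

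A view is *blind to ring $v$* if some payload block of that ring contains

* two tiles of the same class, or
* more than $m$ tiles retaining only $x$, or
* more than $m$ tiles retaining only $y$.

A model is *sharp* if its view is blind to at most one ring.

**Lemma 4.** *Sharp models are not partial. There is a number $p=N^{-1+O(\log\log n/\log n)}$ such that $\Pr[\varphi_Q(s)=a]\le p$ for every sharp model $Q$ and every node $a$.*

*Proof.* Let $B$ be the number of blocks in a ring. By Lemma 1(b),
$$(K-1)Bm^2=(1-O(1/K))\,n^2 .$$

Consider a block of a ring to which the view is not blind. All but at most $2m+1$ of its tiles retain both coordinates. Summing over $K-1$ rings proves the first claim.

The tiles of the block belong to distinct classes, and the set of cells it occupies in $s$ is not random. So $\varphi_Q(s)$ determines the cell of each of its tiles that retains both coordinates. At most $(2m+1)!$ arrangements of the block are therefore consistent with $a$. Each ring has $((m^2)!)^B/2$ equally likely arrangements, so we may take
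$$p=\left(2\left(\frac{(2m+1)!}{(m^2)!}\right)^{B}\right)^{K-1}.$$

By Stirling's formula, $\ln(1/p)=(K-1)Bm^2\,(2\ln m-O(1))$ and $\ln N=n^2(2\ln n-O(1))$. Finally, $\ln m=\ln n-O(\log\log n)$. $\Box$

For a nonnegative vector $\mu$ indexed by operators, write $|\mu|=\sum_o\mu(o)$ and $c\cdot\mu=\sum_o c(o)\mu(o)$.

**Lemma 5.** *For every value of $s$ there is a vector $\mu\ge0$ such that $L+|\mu|<h^*(I)$ and*
$$d_Q(\varphi_Q(s),\varphi_Q(G))\le c_Q\cdot\mu\tag{6}$$
*for every model $Q$ that is not sharp.*

*Proof.* Fix $s$. Describe the arrangement of a payload by the element of $\Gamma$ that produces it from the arrangement left by plain tours.

Suppose a view is blind to a ring. Then there is a bijection $\gamma\mapsto\gamma^*$ from the odd arrangements of its payload to the even ones that preserves the value of the view:

* If a block contains two tiles of the same class, transpose them.
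* If a block contains more than $m$ tiles retaining only $x$, two of them share a column. Transpose the first such pair, in a fixed ordering of pairs of tiles. No tile changes column, so this operation is an involution.
* The case of $y$ is symmetric.

Let $Q$ be blind to rings $i<j$. Continue from $s$ with the $(i,j)$-schedule, choosing the tours as follows. In every ring, the second tour applies a uniformly random even element of $\Gamma$. In a ring other than $i,j$, the resulting arrangement is uniform among the even ones, and the third tour is chosen to sort it.

In rings $i$ and $j$, the transfer has made the arrangement odd, so the second tour produces a uniformly random odd arrangement $\gamma$. Replace $\gamma$ by $\gamma^*$, which is uniform among the even arrangements, and let the third tour sort that.

The two replacements are not moves of the puzzle, but they do not change the node of $Q$. We therefore obtain a random path in $Q$ from $\varphi_Q(s)$ to $\varphi_Q(G)$. Let $\nu_{ij}(o)$ be its expected number of uses of operator $o$. Then
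$$d_Q(\varphi_Q(s),\varphi_Q(G))\le c_Q\cdot\nu_{ij}.$$
The vector $\nu_{ij}$ does not depend on $Q$, because $\gamma^*$ is uniform for every choice of bijection.

Let $\mu_0$ count the operators used on the remaining lanes and the tail, plus the expected operators of the second and third tours of all rings when no transfer is made. The third tours contribute equally to $\mu_0$ and $\nu_{ij}$. So do the second tours, except that in rings $i$ and $j$ two tiles have exchanged roles. By Lemma 1(c), this affects $O(m)$ moves. The schedule has $O(b)$ other moves. Hence
$$\nu_{ij}\le\mu_0+\xi_{ij},\qquad \xi_{ij}\ge0,\qquad|\xi_{ij}|=O(b).$$

Put $\mu=\mu_0+\sum_{i<j}\xi_{ij}$. Since costs are nonnegative, (6) holds. The prefix has $O(K)$ moves outside lanes and tours, so (5) gives
$$L+|\mu|\le MD(I)+O(K^2b)=MD(I)+o(\ell).$$
By Lemma 3, this is less than $h^*(I)$. $\Box$

### 4.5 Proof of Theorem 1

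Fix a hierarchy and an admissible forward algorithm. Draw $s$ independently of the algorithm's random choices, and take $\mu$ from Lemma 5. To every sharp model $Q$, including $P$, add one arc from $\varphi_Q(s)$ to $\varphi_Q(G)$, of cost $c_Q\cdot\mu$. By Lemma 4, no partial model changes.

Distances do not increase, so the old arcs still satisfy (4). Inequality (6) now holds in every model. For any factoring of a sharp model $Q$, it gives
$$\sum_i d_{Q_i}(\varphi_{Q_i}(s),\varphi_{Q_i}(G))\le\sum_i c_{Q_i}\cdot\mu\le c_Q\cdot\mu .$$
So the new arcs satisfy (4) as well, and the algorithm must be correct on the altered hierarchy.

The altered base problem has a solution of cost $L+|\mu|<h^*(I)$. Run the algorithm on both hierarchies with the same random choices. Each run is correct with probability at least $2/3$, so the runs differ with probability at least $1/3$.

They can differ only if the original run expands $\varphi_Q(s)$ in some sharp model $Q$. That run is independent of $s$. If its expected number of expansions is $E$, Lemma 4 bounds the probability of this event by $pE$. Hence $E\ge1/(3p)$. $\Box$

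### 4.6 An Instance on Which Factoring Helps

Statements (1) and (2) hold for every instance. With factoring, the corresponding statement fails by nearly the largest possible margin.

**Theorem 2.** *For all sufficiently large $n$ there is a solvable state $J_n$ from which $A^\star$ with Manhattan Distance surely expands $N^{1-o(1)}$ nodes. There is also a factoring into groups of at most four tiles with which $A^\star$, under a suitable tie-breaking rule, solves $J_n$ in $n^{O(1)}$ expansions, including all searches of the factors.*

*Proof.* Use the single ring $[7,n]\times[1,n]$. Let the blank perform its three plain tours, walk west to $(1,1)$, and walk north to $(1,n)$. At $(1,3)$, insert the six-move detour
$$(1,3),\ (2,3),\ (3,3),\ (3,4),\ (2,4),\ (2,3),\ (1,3).$$
Let $J_n$ be the state that this walk solves. Only the first move of the detour is wasteful, so the walk has length $MD(J_n)+2$.

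Take one factor that retains the four tiles of the square $\{2,3\}\times\{3,4\}$ and counts only their moves. Take a one-tile factor for every other tile. The four tiles fill the square, have their goals in it, and have total Manhattan Distance 4. The first of them to move must leave the square, so their factor needs at least six moves.

The heuristic value of $J_n$ is therefore $MD(J_n)+2=h^*(J_n)$. If ties are broken along the optimal walk, $A^\star$ expands $O(n^3)$ base nodes. There are fewer than $n^2$ factors, each with at most $n^8$ nodes, so the total is polynomial.

Now replace the first tour by its variant for any even $\rho\in\Gamma$. The second tour can undo $\rho$ at no extra cost. So the state reached after the first tour has $g+MD\le MD(J_n)<h^*(J_n)$. There are $|\Gamma|/2=N^{1-o(1)}$ such states, and $A^\star$ with Manhattan Distance surely expands them all. $\Box$

## 5 Interpretation of Results

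Hansson, Mayer and Valtorta concluded that relaxation needs a speedup transformation in order to be useful. Theorem 1 shows that factoring does not improve the worst-case exponent for the sliding-tile puzzle, even when it is applied repeatedly and its partial factors are solved for free. Theorem 2 shows why this must be a worst-case statement. Direct use of Manhattan Distance costs $N^{1-o(1)}$ on both instances. Factoring saves at most a factor $N^{o(1)}$ on the first, and can save a factor $N^{1-o(1)}$ on the second.

The closest earlier extension of Valtorta's theorem is that of Holte, Perez, Zimmer and MacDonald [10]. It says that a state necessarily expanded by blind search must be expanded either itself or through its abstract image. This gives no large bound when many states share an image. Lemmas 4 and 5 address that case: a model either merges too few of the scrambled states to be cheap, or merges too many to certify the optimal cost.

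Other earlier results are of a different kind. Finding shortest solutions to the puzzle is NP-hard [4, 17], which yields only conditional bounds on running time. Helmert and Röger [7] prove exponential bounds for $A^\star$ in several planning domains when the heuristic has a prescribed constant error, without accounting for how it is computed. Eden, Indyk and Xu [5] prove lower bounds on specially constructed graphs for heuristics given by embeddings or short labels. Korf [13] conjectured an inverse relation between the size of a pattern database and the search time (see also [9]), which suggests a total cost near $\sqrt N$. That conjecture concerns average behavior. Theorem 1 excludes such a tradeoff in the worst case.

The restrictions on Theorem 1 should be kept in view. Like (1) and (2), it concerns forward search, and it does not cover an incomplete backward search of a non-partial model. It does not cover negative or state-dependent operator costs, symbolic representations, or reasoning that uses more about the puzzle than (4). Some restriction on views is necessary, since the map $s\mapsto h^*(s)$ is a small abstraction with a perfect heuristic. Finally, the result is asymptotic and says nothing about small boards or random instances. Whether the exponent remains 1 for bidirectional search, or for random instances, is left open.

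## 6 Acknowledgements

Several ingredients are borrowed. Adding an unseen arc is the argument of Dechter and Pearl [3]. The division of operator costs among factors follows Katz and Domshlak [12] and Yang et al. [19]. Bounding all such divisions by one vector of operator counts is the duality used by Pommerening et al. [16]. That projections can miss the puzzle's parity is folklore, and parity arguments for unsolvability are studied in [2]. The count in Lemma 3 was suggested by Tutte's odd-component obstruction to perfect matchings.
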